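\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\IP}{\mathbb P}
\newcommand{\IE}{\mathbb E}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Scal}{\mathcal S}
\newcommand{\xs}{x^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newtheorem{asmp}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\allowdisplaybreaks

\title{What an iterative algorithm can certify about itself:\\ optimal anytime-valid envelopes without curvature constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anytime-valid envelope turns the run of a stochastic algorithm into a certificate of its error. The existing fast envelopes are tied to an update rule and need curvature constants as inputs. We determine what an arbitrary, unmodified run can certify when the objective is only known to be convex. At smooth, strongly convex instances the answer is given by one geometric quantity, which measures how far the iterates have overshot the minimizer in every direction. We construct a single envelope that uses only a bound on the noise and is valid for every algorithm. Under Gaussian noise it is, along the realized path, within a constant factor of every valid envelope of polynomially smaller error level, including envelopes tailored to the instance. For stochastic gradient descent (SGD) this yields exact rates. With steps $t^{-\beta}$ in dimension $d$, the smallest certifiable squared error has order $(\log\log t)^{2/(d+2)}t^{-(2+\beta d)/(2+d)}$, polynomially above the true error of Polyak--Ruppert averaging. Steps of order $\log\log t/t$ certify the iterated-logarithm rate. With the statistically efficient step on a scalar quadratic, convergence cannot be certified at all.
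\end{abstract}

\section{Introduction}
We study how accurately a stochastic iterative algorithm can bound its own error from the data it has already seen. The algorithm produces adapted iterates $x_t\in\R^d$ and observes
\begin{equation}\label{eq:model}
g_t=m(x_{t-1})+\xi_t,\qquad t\ge1,
\end{equation}
where $m$ is an unknown mean field with target $\xs$, and $\xi_t$ is noise. In the main example, $m=\nabla F$ for a convex $F$ with minimizer $\xs$. The algorithm reports a point $\hat x_t$, such as its last iterate or an average. An \emph{envelope of level $\alpha$} is an observable process $R_t\in[0,\infty]$ with
\begin{equation}\label{eq:valid}
\IP\big(\|\hat x_t-\xs\|^2\le R_t\text{ for all }t\ge1\big)\ge1-\alpha .
\end{equation}
\citet{BR} give a general recipe for such envelopes, based on a one-step recursion for the error. Their work raises two questions.
\begin{itemize}
\item[(i)] Constants: \emph{can the run itself supply the curvature?} Their envelopes of order $\log\log t/t$ take a contraction constant as an input. For Polyak--Ruppert averaging they also take a Lipschitz constant of the Hessian. These numbers are seldom known, and an optimistic guess voids the guarantee.
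\item[(ii)] Optimality: \emph{what is the smallest envelope that a given run permits?} Optimality has so far meant matching the rate of the true error. But a run can be accurate and still contain no evidence of its accuracy. The proper benchmark is the best \emph{observable} envelope.
\end{itemize}
We answer both questions through one quantity. For $z\in\R^d$, consider the ball centered at $z$ whose boundary passes through $\xs$, and record how deeply the iterates enter it:
\begin{equation}\label{eq:overshoot}
\delta_z(x):=\big(\|z-\xs\|-\|x-z\|\big)_+,\qquad
I_t(z):=\sum_{s=1}^t\delta_z(x_{s-1})^2,\qquad
\Ical_t(\rho):=\min_{\|z-\xs\|=\rho}I_t(z).
\end{equation}
We call $\Ical_t(\rho)$ the \emph{overshoot} of the run at scale $\rho$. It is large only if the iterates have visited all sides of $\xs$ within distance $2\rho$. Our approach has two steps.
\begin{itemize}
\item In the first step we test each candidate for $\xs$, by betting on the regions where the negative gradient points away from it. The resulting envelope uses neither the update rule nor any curvature constant. It certifies a radius of order $\rho$ once $\Ical_t(\rho)\gtrsim\log(1/\alpha)+d\log t$.
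\item In the second step we deform $F$ into a convex function with a displaced minimizer, changing the gradient at each $x$ by at most a multiple of $\delta_z(x)$. Hence no valid envelope can certify a radius of order $\|z-\xs\|$ before $I_t(z)\gtrsim\log(1/\alpha)$.
\end{itemize}
Both steps rest on inequalities that hold at every point $x$, so it does not matter how the iterates were chosen. This has two consequences.
\begin{itemize}
\item[(i)] One envelope is near-optimal for all algorithms at once. Theorem~\ref{thm:oracle} compares it, path by path, with every valid competitor. The comparison costs a constant factor and a polynomial change of level.
\item[(ii)] For SGD the overshoot can be computed, which gives the rates in Table~\ref{tab:rates}. They differ from the rates of convergence: the usual step sizes are either too large or too small for a run to certify its own accuracy.
\end{itemize}

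\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Step size $\eta_t$ & Level & Smallest possible envelope & Result\\
\midrule
$t^{-\beta}$, $\frac12<\beta<1$ & fixed & $(\log\log t)^{2/(d+2)}\,t^{-(2+\beta d)/(2+d)}$ & Thm.~\ref{thm:fixed}\\
$c\log\log t/t$, any $c>0$ & fixed & $\log\log t/t$ & Thm.~\ref{thm:fixed}\\
$(\log\log t)^b/t$, $0<b<1$ & $1/\log t$ & $t^{-1}\exp\big(\Theta((\log\log t)^{1-b})\big)$ & Thm.~\ref{thm:sgd}\\
$1/t$ on $F(x)=(x-\theta)^2/2$ & fixed & bounded away from $0$, for a.e.\ $\theta$ & Thm.~\ref{thm:efficient}\\
\bottomrule
\end{tabular}
\caption{The order of the squared error that SGD can certify when the objective is only known to be convex. The instance is smooth and strongly convex, and the noise is Gaussian.}
\label{tab:rates}
\end{table}

\subsection{Prior Work}
\paragraph{Time-uniform envelopes.} \citet{Pham} prove deterministic time-uniform bounds for iterative algorithms. Observable envelopes are due to \citet{AJ}, \citet{ALBJ} and \citet{BR}. Under convexity alone, these works bound an averaged suboptimality, given a bound on the distance to $\xs$. Their decaying bounds on the distance use a known growth constant. \citet{CHM} obtain sharp leading constants for the last iterate, and the iterated-logarithm rate for the average when the variation of the Hessian has a known bound. They also shrink their confidence balls by testing candidates against gradient projections, which is the closest precedent for our test. Their method starts from a known positive lower bound on the curvature, which it can improve with additional paired queries. \citet{BNS} prove lower bounds for a different task, that of estimating the limiting variance from one SGD trajectory. To our knowledge, the best envelope for an arbitrary given run has not been characterized before, and the rates in Table~\ref{tab:rates} are new.

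\paragraph{Inference under shape constraints.} In dimension one, confidence intervals for a root can be obtained by choosing the queries for that purpose \citep{Farrell62,YBR}. \citet{CCZ} find locally optimal intervals for the minimizer of a univariate convex function observed in white noise or on a fixed grid, and \citet{ZCDL} study instance-wise oracle complexity. We share their use of a hardest alternative for each instance, and our deformation of $F$ is an analogue for gradients of the flattened alternative of \citet{CCZ}. Scanning with kernels over locations and scales follows \citet{DS}. Deducing accuracy from nonnegative combinations of gradient inequalities follows \citet{NOR} and \citet{LNS}. For the instance-wise cost of certificates in Lipschitz optimization, see \citet{BCG}.

\subsection{Organization of the paper}
The envelope is constructed in \S\ref{se:prob}, and its optimality is established in \S\ref{se:opt}. Section~\ref{se:sgd} treats SGD, and \S\ref{se:appl} treats general noise and temporal difference learning. All proofs are in the appendix.

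\paragraph{Notations.} We write $B(x,r)$ for the closed Euclidean ball, $\IE_{t}$ for expectation given $\Fcal_t$, and $\ell_t:=\log\log(t+16)$. Matrices carry the operator norm. Unless called absolute, the constants $c,C>0$ may depend on the dimension, the instance, the noise and the step-size schedule. They do not depend on $t$ or $\alpha$, and they may change from line to line.

\section{Probabilistic tools: an envelope without constants}\label{se:prob}
\subsection{Assumptions on $m$ and $\xi_t$}
\begin{asmp}\label{as:minty}
For all $x\in\R^d$, $\ip{m(x)}{x-\xs}\ge0$.
\end{asmp}
\begin{asmp}\label{as:noise}
For a known $\sigma>0$, all $t\ge1$ and all $v\in\R^d$, $\IE_{t-1}\exp\ip v{\xi_t}\le\exp(\sigma^2\|v\|^2/2)$.
\end{asmp}
Assumption~\ref{as:minty} is the variational inequality of \citet{Minty}. It holds for subgradients of convex functions, for gradients of quasar-convex functions, and for monotone operators that vanish at $\xs$. The iterates need only be adapted, so momentum methods, AdaGrad, Adam and hand-tuned schedules are all allowed.

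\subsection{Boundaries by betting on tents}
A \emph{tent} is a triple $b=(h,q,r)$ with resolution $h\in\{2^j:j\in\mathbb Z\}$, center $q\in h\mathbb Z^d$ and radius $r\in\{h,2h,\dots\}$. Its weight function is $w_b(x):=(r-\|x-q\|)_+$. For a candidate $u\in\R^d$, put
\[
S_t(b,u):=\sum_{s=1}^tw_b(x_{s-1})\ip{g_s}{u-x_{s-1}},\qquad V_t(b):=h^2+\sum_{s=1}^tw_b(x_{s-1})^2 .
\]
If $u=\xs$, the increments of $S_t(b,u)$ have nonpositive conditional mean. We compare $S_t(b,u)$ with a boundary stitched in the manner of \citet{Howard}:
\begin{align*}
U_t(b,u)&:=6\sigma\,(r+\|u-q\|)\sqrt{V_t(b)\Lambda_t(b,u)},\\
\Lambda_t(b,u)&:=\log\frac1\alpha+2\log(2+|\log_2h|)+2\log\Big(2+\log_2\frac{V_t(b)}{h^2}\Big)+(d+3)\log\frac{30(r+\|q\|\wedge\|q-u\|)}h .
\end{align*}
The last term charges little for tents that are close to the candidate. This is what later gives $\log\log t$ in place of $\log t$. The confidence set and the envelope are
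\begin{equation}\label{eq:envelope}
\Ccal_t:=\{u:S_s(b,u)\le U_s(b,u)\text{ for all tents $b$ and all }s\le t\},\qquad R_t:=\sup_{u\in\Ccal_t}\|\hat x_t-u\|^2,
\end{equation}
with $\sup\emptyset:=0$.

\begin{thm}[Validity]\label{thm:valid}
Grant Assumptions~\ref{as:minty} and~\ref{as:noise}, and fix $\alpha\in(0,1)$. There is an event $\Omega_\alpha$ of probability at least $1-\alpha$ on which, for all $t$, $b$ and $u$,
\begin{equation}\label{eq:noise}
\Big|\sum_{s=1}^tw_b(x_{s-1})\ip{\xi_s}{u-x_{s-1}}\Big|\le6\sigma(r+\|u-q\|)\sqrt{V_t(b)\Lambda_t(b,\xs)} .
\end{equation}
On $\Omega_\alpha$ we have $\xs\in\Ccal_t$ for all $t$. In particular, \eqref{eq:valid} holds for every choice of $\hat x_t$.
\end{thm}
Theorem~\ref{thm:valid} is proved in Appendix~\ref{app:prob}.

\section{Optimality for every algorithm}\label{se:opt}
\subsection{Set-up}
The size of the envelope depends on the instance. The constants in the next assumption are used only in the analysis.
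\begin{asmp}\label{as:reg}
There are a matrix $H$ with singular values in $[\mu,L]$, $\mu>0$, and constants $K\ge0$, $\rho_0>0$ with $4K\rho_0\le\mu$, such that $\|m(x)-H(x-\xs)\|\le K\|x-\xs\|^2$ on $B(\xs,2\rho_0)$.
\end{asmp}
Put $\kappa:=L/\mu$ and $A:=2+\sigma/\mu+\mu/\sigma+d\mu(2\rho_0+\|\xs\|)/\sigma$. Let $\Scal$ be the class of $F:\R^d\to\R$ that satisfy $\mu I\preceq\nabla^2F\preceq LI$ and have an $L_H$-Lipschitz Hessian, for \emph{some} $0<\mu\le L<\infty$ and $L_H<\infty$. For $F\in\Scal$, the field $m=\nabla F$ satisfies Assumption~\ref{as:reg} with $H=\nabla^2F(\xs)$, $K=L_H/2$ and any $\rho_0$ with $2L_H\rho_0\le\mu$. We use these values whenever $F\in\Scal$.

\begin{defn}[Honest envelope]\label{def:honest}
In the \emph{Gaussian model}, $m=\nabla F$, the $\xi_t$ are independent $N(0,\sigma^2I)$, and $x_t$ is a fixed measurable function of $g_1,\dots,g_t$ and an independent seed. A sequence $(\hat x_t,R'_t)$ of measurable functions of the same data is an \emph{honest envelope of level $\alpha$} if it satisfies \eqref{eq:valid} for every $F\in\Scal$.
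\end{defn}
An envelope that is valid for all convex functions is honest, so our lower bounds apply to it. An honest envelope may be designed for the algorithm at hand, and may be tuned to be as small as possible at one particular $F$.

\subsection{Overshoot is sufficient and necessary}
\begin{thm}[Characterization]\label{thm:char}
There is an absolute constant $C_1$ such that the following hold for every algorithm.
\begin{itemize}
\item[(i)] Grant Assumptions~\ref{as:minty}--\ref{as:reg}. On $\Omega_\alpha$, for all $t\ge1$ and $0<\rho\le\rho_0$,
\[
\Ical_t(\rho)\ge C_1\frac{\sigma^2}{\mu^2}\Big(\log\frac1\alpha+d\log(At)\Big)\quad\Longrightarrow\quad\Ccal_t\subseteq B(\xs,6\kappa\rho).
\]
\item[(ii)] In the Gaussian model with $F\in\Scal$, let $R'_t$ be an honest envelope of level $\alpha$. For every $z$ with $0<\|z-\xs\|=\rho\le\rho_0$,
\[
\IP\Big(\exists t:\ \sqrt{R'_t}<\frac\rho{4\kappa}\ \text{ and }\ I_t(z)\le\frac{\sigma^2}{8\kappa^5\mu^2}\log\frac1\alpha\Big)\le2\alpha^{1/4}.
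\]
\end{itemize}
\end{thm}
For example, a run that stays in a fixed half-space with $\xs$ on its boundary has no overshoot. By part (ii), it cannot certify convergence, however fast it converges. We show in \S\ref{se:efficient} that the term $\log t$ in part (i) cannot be replaced by $o(\log t)$, for any envelope. The two parts combine into our main result.

\begin{thm}[Pathwise optimality]\label{thm:oracle}
There is an absolute constant $C_2$ with the following property. Consider any algorithm in the Gaussian model with $F\in\Scal$. Fix $\alpha\in(0,1)$ and an integer $T\ge(4\sigma/(\mu\rho_0))^2$. Let $(\hat x_t,R'_t)$ be any honest envelope of level
\[
\alpha':=\big(\alpha(AT)^{-d}\big)^{C_2\kappa^5},
\]
and let $R_t$ be the envelope \eqref{eq:envelope} of level $\alpha$ for the same $\hat x_t$. Then, with probability at least $1-2\alpha$,
\[
\sqrt{R_t}\le49\kappa^2\sqrt{R'_t}\qquad\text{for all $t\le T$ such that }\sqrt{R'_t}\le\frac{\rho_0}{8\kappa}.
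\]
\end{thm}
Theorems~\ref{thm:char} and~\ref{thm:oracle} are proved in Appendix~\ref{app:opt}. The envelope $R_t$ does not depend on $T$, $\kappa$ or $A$. Whenever the competitor stops and certifies a small radius, $R_t$ has already certified a constant multiple of that radius. The change of level replaces $\log(1/\alpha)$ by a constant multiple of $\log(1/\alpha)+d\log(AT)$.

\section{Exact rates in stochastic gradient descent}\label{se:sgd}
Consider $x_t=x_{t-1}-\eta_tg_t$ in the Gaussian model, with $F\in\Scal$ and deterministic $x_0$ and $\eta_t>0$. Except in \S\ref{se:efficient}, we assume that
\begin{equation}\label{eq:steps}
\eta_t\text{ is nonincreasing},\qquad\sum_t\eta_t^2<\infty,\qquad\gamma_t:=t\eta_t\text{ is nondecreasing and unbounded}.
\end{equation}
The iterate $x_s$ is spread over a region of radius about $\sqrt{\eta_s}$. If $\sqrt{\eta_s}\le\rho$, it should add about $\eta_s$ to the overshoot. Otherwise it should add about $\rho^2$, with probability about $(\rho/\sqrt{\eta_s})^d$. This motivates the definitions
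\[
\Phi_t(\rho):=\sum_{s=1}^t\min\big\{\eta_s,\ \rho^{d+2}\eta_s^{-d/2}\big\},\qquad r_t(\ell):=\inf\{\rho>0:\Phi_t(\rho)\ge\ell\}.
\]

\subsection{Case I: General schedules}
\begin{thm}\label{thm:sgd}
Grant \eqref{eq:steps}. There are constants $c,C>0$ such that the following hold.
\begin{itemize}
\item[(i)] There is an almost surely finite $t_0$ such that, for all $t\ge t_0$ and $\alpha\in[1/t,1)$, on $\Omega_\alpha$,
\[
\Ccal_t\subseteq B\big(\xs,\ C\,r_t(C[\log(1/\alpha)+\ell_t])\big).
\]
\item[(ii)] For all large $t$ and all $\alpha\in[1/t,1)$, every honest envelope of level $\alpha$ satisfies
\[
\IP\big(\sqrt{R'_t}\ge c\,r_t(c\log(1/\alpha))\big)\ge\tfrac34-2\alpha^{1/4}.
\]
\end{itemize}
\end{thm}
Theorem~\ref{thm:sgd} is proved in Appendix~\ref{app:sgd}. For $1/t\le\alpha\le1/\log t$, its two parts differ only in the constants. For instance, let $\gamma_t=\ell_t^b$ with $0<b<1$, and $\alpha=1/\log t$. Since $\Phi_t(\sqrt{\eta_n})\asymp\gamma_t(1+\log(t/n))$ for $\sqrt t\le n\le t$, we obtain the third row of Table~\ref{tab:rates}.

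\subsection{Case II: Fixed level and Polyak--Ruppert averaging}
Define
\[
\varrho_t:=\frac{\ell_t}t\Big(\frac{\gamma_t}{\ell_t}\Big)^{d/(d+2)}.
\]
\begin{thm}\label{thm:fixed}
Grant \eqref{eq:steps} and $\inf_t\gamma_t/\ell_t>0$. Fix $\alpha\in(0,1/2)$.
\begin{itemize}
\item[(i)] With probability at least $1-\alpha$, $\sup_{u\in\Ccal_t}\|u-\xs\|^2=O(\varrho_t)$. On this event $R_t\le2\|\hat x_t-\xs\|^2+O(\varrho_t)$, and $R_t=O(\varrho_t)$ if $\hat x_t\in\Ccal_t$.
\item[(ii)] Every honest envelope of level $\alpha$ satisfies $\IP(\limsup_tR'_t/\varrho_t>0)\ge1-2\alpha$. This remains true if \eqref{eq:valid} is required only for those $F'\in\Scal$ with $\frac\mu2I\preceq\nabla^2F'\preceq2LI$.
\end{itemize}
\end{thm}
Theorem~\ref{thm:fixed} is proved in Appendix~\ref{app:sgd}. For $\eta_t=t^{-\beta}$ with $\beta\in(1/2,1)$, the squared error of the averaged iterate has order $1/t$ in probability \citep{PJ}. The rate $\varrho_t$ is larger by a factor of at least $t^{(1-\beta)d/(d+2)}$, even when $\mu$ and $L$ are known up to a factor of two. This explains why the fast envelopes of \citet[Theorems~3.1--3.2]{BR} and \citet{CHM} take $L_H$ as an input: it is not enough to know that $L_H$ is finite. For $\eta_t=c\,\ell_t/t$, in contrast, $\varrho_t\asymp\ell_t/t$ for every $c>0$. With this schedule the run certifies the rate of those envelopes and needs none of $\mu$, $L$ and $L_H$.

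\subsection{Case III: The efficient step size}\label{se:efficient}
Let $d=1$, $\sigma=1$, $x_0=0$, $\eta_t=1/t$ and $F_\theta(x)=(x-\theta)^2/2$. Then $x_t=\theta-\bar\xi_t$, where $\bar\xi_t$ is the mean of $\xi_1,\dots,\xi_t$, so SGD computes the maximum likelihood estimator.
\begin{thm}\label{thm:efficient}
For this algorithm, every honest envelope of level $\alpha$ satisfies
\[
\IP_{F_\theta}\Big(\inf_tR'_t=0\Big)\le\alpha\qquad\text{for Lebesgue-almost every }\theta .
\]
\end{thm}
Theorem~\ref{thm:efficient} is proved in Appendix~\ref{app:efficient}. The bound $\alpha$ is attained by a rule that ignores the data. The reason for the result is that, when $\theta$ is unknown, the run looks like SGD on a flat function. A related inconsistency of the least-squares slope in adaptive designs appears in \citet{LW}.

The theorem also shows that the logarithm in Theorem~\ref{thm:char}(i) is needed. For fixed $\rho$ and all large $s$ we have $\delta_{\theta\pm\rho}(x_s)=(\mp\bar\xi_s)_+$. The sums $\sum_{s\le t}(\mp\bar\xi_s)_+^2$ have mean $\sim\frac12\log t$ and variance $O(\log t)$. Hence $\Ical_t(\rho)/\log t\to1/2$ in probability for every $\rho>0$, and yet arbitrarily small radii are not certified.

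\section{Applications beyond SGD}\label{se:appl}
Down to the scale $\sqrt{\eta_t}$, the upper bound needs neither a gradient field nor Gaussian noise.
\begin{thm}\label{thm:general}
Grant Assumptions~\ref{as:minty}--\ref{as:reg} and \eqref{eq:steps}. Let $x_t=\Pi_{\mathcal X}(x_{t-1}-\eta_tg_t)$, where $\mathcal X$ is closed and convex with $\xs$ in its interior. Suppose that $H+H^\top\succ0$, that $\IE_{t-1}\xi_t\xi_t^\top\succeq\sigma_0^2I$ for some $\sigma_0>0$, and that $x_t\to\xs$ almost surely. Then Theorem~\ref{thm:sgd}(i) holds with $r_t(\cdot)$ replaced by $\max\{\sqrt{\eta_t},r_t(\cdot)\}$. In particular, if $\eta_t=c\,\ell_t/t$, then with probability at least $1-\alpha$,
\[
\sup_{u\in\Ccal_t}\|u-\xs\|^2=O(\log\log t/t).
\]
\end{thm}
Theorem~\ref{thm:general} is proved in Appendix~\ref{app:sgd}. As an example, take projected temporal difference learning with linear features and independent transitions, as in \citet[\S4.2]{BR}. There $m(x)=A_\pi(x-\xs)$ with $A_\pi+A_\pi^\top\succ0$, and $\|g_t\|\le G$ for a known $G$. Hoeffding's lemma gives Assumption~\ref{as:noise} with $\sigma=G$. So \eqref{eq:envelope} is valid without any lower bound on the feature covariance as an input. If $\xs$ is interior, the iterates converge by the theorem of \citet{RS}. If the noise is also nondegenerate, Theorem~\ref{thm:general} gives the iterated-logarithm rate.

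\section{Conclusion}
A run can certify its distance to the minimizer at those scales at which it has surrounded the minimizer. One envelope extracts this evidence from any algorithm, and for SGD the resulting rates are sharp. Our results are statistical. The scan in \eqref{eq:envelope} involves a number of tents that is exponential in $d$ at each scale, and we give no efficient implementation. We have not optimized the dependence on $\kappa$, or on $d$ in \S\ref{se:sgd}. The exact rate at a fixed level also remains open for schedules with $1\ll t\eta_t\ll\log\log t$.

{\small
\begin{thebibliography}{99}
\bibitem[Aolaritei and Jordan(2025)]{AJ} L. Aolaritei and M. I. Jordan. Stopping rules for stochastic gradient descent via anytime-valid confidence sequences. arXiv:2512.13123, 2025.
\bibitem[Aolaritei et al.(2026)]{ALBJ} L. Aolaritei, L. L\'evy, F. Bach and M. I. Jordan. Beyond optimal rates in stochastic optimization: trajectory-adaptive stopping rules. arXiv:2608.25551, 2026.
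\bibitem[Bachoc et al.(2021)]{BCG} F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.
\bibitem[Belomestny et al.(2026)]{BNS} D. Belomestny, A. Naumov and S. Samsonov. Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155, 2026.
\bibitem[Bonnerjee and Ramdas(2026)]{BR} S. Bonnerjee and A. Ramdas. A general recipe for data-adaptive anytime-valid envelopes for iterative algorithms. arXiv:2610.23570, 2026.
\bibitem[Cai et al.(2023)]{CCZ} T. T. Cai, R. Chen and Y. Zhu. Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. arXiv:2305.00164, 2023.
\bibitem[Chang et al.(2026)]{CHM} X. Chang, Q. Hu and C. Mostajeran. Sequential inference for Riemannian optimization via stochastic gradient descent. arXiv:2612.32956, 2026.
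\bibitem[D\"umbgen and Spokoiny(2001)]{DS} L. D\"umbgen and V. G. Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.}, 29, 2001.
\bibitem[Farrell(1962)]{Farrell62} R. H. Farrell. Bounded length confidence intervals for the zero of a regression function. \emph{Ann. Math. Statist.}, 33, 1962.
\bibitem[Farrell(1964)]{Farrell64} R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem[Howard et al.(2021)]{Howard} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Lai and Wei(1982)]{LW} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10, 1982.
\bibitem[Lan et al.(2012)]{LNS} G. Lan, A. Nemirovski and A. Shapiro. Validation analysis of mirror descent stochastic approximation method. \emph{Math. Program.}, 134, 2012.
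\bibitem[Minty(1962)]{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.
\bibitem[Nemirovski et al.(2010)]{NOR} A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35, 2010.
\bibitem[Pham et al.(2025)]{Pham} T. Pham, A. Rinaldo and P. Sarkar. Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273, 2025.
\bibitem[Polyak and Juditsky(1992)]{PJ} B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30, 1992.
\bibitem[Robbins and Siegmund(1971)]{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
\bibitem[Wang(2014)]{Wang} F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. \emph{Ann. Probab.}, 42, 2014.
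\bibitem[Yu et al.(2025)]{YBR} Y. Yu, M. Banerjee and Y. Ritov. The root finding problem revisited: beyond the Robbins--Monro procedure. arXiv:2508.17591, 2025.
\bibitem[Zhu et al.(2016)]{ZCDL} Y. Zhu, S. Chatterjee, J. Duchi and J. Lafferty. Local minimax complexity of stochastic convex optimization. arXiv:1605.07596, 2016.
\end{thebibliography}}

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}
The proofs follow the order of the main text. Appendix~\ref{app:helper} contains three helper lemmas: a change of measure, a closure property of honest envelopes, and a density bound for SGD.

\section{Proofs of results in \S\ref{se:prob}}\label{app:prob}
\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Fix a tent $b$, write $w_s:=w_b(x_{s-1})$, and define
\[
Z_t:=\sum_{s\le t}w_s\big(\xi_s,\ \ip{\xi_s}{q-x_{s-1}}/r\big)\in\R^{d+1}.
\]
The sum in \eqref{eq:noise} equals $\ip{Z_t}{(u-q,r)}$, so it suffices to bound $\|Z_t\|$. We have $\|q-x_{s-1}\|\le r$ whenever $w_s>0$. Hence, for a unit vector $v\in\R^{d+1}$, the $s$th increment of $\ip v{Z_t}$ is the inner product of $\xi_s$ with a predictable vector of norm at most $\sqrt2w_s$. By Assumption~\ref{as:noise}, $\exp(\lambda\ip v{Z_t}-\lambda^2\sigma^2\sum_{s\le t}w_s^2)$ is a supermartingale. Ville's inequality, with the best $\lambda$, gives for $i\ge0$ and $\Lambda>0$
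\[
\IP\Big(\exists t:\ V_t(b)\le2^{i+1}h^2,\ \ip v{Z_t}\ge\sqrt{4\sigma^22^{i+1}h^2\Lambda}\Big)\le e^{-\Lambda}.
\]
Apply this to every $b$, every $i\ge0$, and every $v$ in a $\frac12$-net of the unit sphere with at most $5^{d+1}$ points. Take for $\Lambda$ the expression $\Lambda_t(b,\xs)$ with $i$ in place of $\log_2(V_t(b)/h^2)$. Let $\Omega_\alpha$ be the event that none of these crossings occurs. On it, the choice $i=\lfloor\log_2(V_t(b)/h^2)\rfloor$ gives $\|Z_t\|\le2\sqrt{8\sigma^2V_t(b)\Lambda_t(b,\xs)}$, which implies \eqref{eq:noise}.

We now sum the probabilities. Fix $h$ and $a\in\{0,\xs\}$. At most $(3n)^{d+1}$ pairs $(q,r)$ have $\lceil(r+\|q-a\|)/h\rceil=n$, and for each of them $(r+\|q-a\|)/h\ge n/2$. Therefore
\[
\IP(\Omega_\alpha^c)\le\alpha\,5^{d+1}\sum_{j\in\mathbb Z}(2+|j|)^{-2}\sum_{i\ge0}(2+i)^{-2}\cdot2\sum_{n\ge1}\frac{(3n)^{d+1}}{(15n)^{d+3}}\le\alpha .
\]
Finally, Assumption~\ref{as:minty} and \eqref{eq:noise} give $S_t(b,\xs)\le U_t(b,\xs)$ on $\Omega_\alpha$.
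\end{proof}

\section{Proofs of results in \S\ref{se:opt}}\label{app:opt}
We use the following properties of $\delta_z$, where $z=\xs+\rho a$, $\|a\|=1$ and $e=x-\xs$. The map $z\mapsto\delta_z(x)$ is $2$-Lipschitz, and
\begin{equation}\label{eq:depth}
\ip ae-\frac{\|e\|^2}{2\rho}\le\delta_z(x)\le\min\{\rho,\|e\|\}\ind{\|e\|\le2\rho}.
\end{equation}
The lower bound holds because its left side equals $(\rho^2-\|x-z\|^2)/(2\rho)$. The same identity shows that
\begin{equation}\label{eq:depth2}
\ip ae-\frac{\|e\|^2}{2\rho}\ge\frac{\delta_z(x)}2\qquad\text{for }x\in B(z,\rho).
\end{equation}

\begin{lem}[Exclusion]\label{lem:exclusion}
Grant Assumptions~\ref{as:minty}--\ref{as:reg}. There is an absolute constant $C_0$ such that the following holds on $\Omega_\alpha$. Let $0<\tau\le\rho\le\rho_0$ and $\|u-\xs\|\ge6\kappa\rho$. Put $D:=2\rho+\|\xs\|\wedge\|u-\xs\|$ and
\[
\Lambda^\circ:=\log(1/\alpha)+\log(2+|\log\tau|+\log t)+d\log(dD/\tau).
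\]
If $\sum_{s\le t}(\delta_z(x_{s-1})-\tau)_+^2\ge C_0\sigma^2\Lambda^\circ/\mu^2$ for every $z$ with $\|z-\xs\|=\rho$, then $u\notin\Ccal_t$.
\end{lem}
\begin{proof}
Put $v:=u-\xs$, $a:=H^\top v/\|H^\top v\|$ and $z:=\xs+\rho a$. We first bound the drift. Let $x\in B(z,\rho)$ and $e=x-\xs$. By \eqref{eq:depth2} and $K\le\mu/(4\rho)$,
\[
\ip{m(x)}v\ge\mu\|v\|\ip ae-K\|v\|\|e\|^2\ge\frac{\mu\|v\|}2\delta_z(x)+\frac{\mu\|v\|}{4\rho}\|e\|^2 .
\]
Moreover $\ip{m(x)}e\le(L+2K\rho)\|e\|^2\le\frac32L\|e\|^2$, and $\mu\|v\|/(4\rho)\ge\frac32L$. Subtracting,
\begin{equation}\label{eq:drift}
\ip{m(x)}{u-x}\ge\tfrac12\mu\|v\|\,\delta_z(x),\qquad x\in B(z,\rho).
\end{equation}

Next we approximate $\delta_z$ by a tent $b$. Let $h$ be the power of two in $(\tau/(8\sqrt d),\tau/(4\sqrt d)]$. Let $q\in h\mathbb Z^d$ be nearest to $z$, so that $\|q-z\|\le\tau/8$. Let $r$ be the largest multiple of $h$ not exceeding $\rho-\|q-z\|$. Then $r\ge\rho-3\tau/8>0$, and the triangle inequality gives
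\[
\delta_z-\tau/2\le w_b\le\delta_z,\qquad r+\|q-\xs\|\le2\rho,\qquad r+\|u-q\|\le\tfrac43\|v\| .
\]
Put $W:=\sum_{s\le t}w_b(x_{s-1})^2$. By hypothesis $W\ge C_0\sigma^2\Lambda^\circ/\mu^2$. Also, some iterate has $\delta_z>\tau$ and hence $w_b\ge h$, so $V_t(b)\le2W$. Since $V_t(b)\le h^2+t\rho^2$ and $D\ge2\tau$, both $\Lambda_t(b,u)$ and $\Lambda_t(b,\xs)$ are at most $C'\Lambda^\circ$ for an absolute $C'$. By \eqref{eq:drift} and \eqref{eq:noise},
\[
S_t(b,u)-U_t(b,u)\ge\tfrac12\mu\|v\|W-16\sigma\|v\|\sqrt{2C'W\Lambda^\circ}.
\]
This is positive if $C_0>2^{11}C'$.
\end{proof}

\begin{lem}[Displacing the minimizer]\label{lem:hull}
Let $F\in\Scal$ and $0<\|z-\xs\|=\rho\le\rho_0$. There is a convex $G:\R^d\to\R$ with a minimizer $u$ such that $\|u-\xs\|\ge\rho/(2\kappa)$, and whose subgradient of least norm $m_G$ satisfies
\[
\|m_G(x)-\nabla F(x)\|\le2\kappa^{5/2}\mu\,\delta_z(x)\qquad\text{for all }x\in\R^d .
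\]
\end{lem}
\begin{proof}
Translate so that $\xs=0$ and $F(0)=0$. Put $u:=\mu H^{-1}z/2$, so that $\rho/(2\kappa)\le\|u\|\le\rho/2$. Let $F^*$ be the convex conjugate of $F$, and let $G$ be the conjugate of $G^*(p):=\max\{F^*(p),\ip pu\}$. Since $G^*\ge F^*$ and $G^*(0)=0$, we have $0\le G\le F$. Also $G(u)\le0$, so $u$ minimizes $G$.

Let $\varphi(x):=F(x)+\ip{\nabla F(x)}{u-x}$, and note that $\varphi(x)=\ip pu-F^*(p)$ for $p=\nabla F(x)$. We claim that
\begin{equation}\label{eq:gap}
\|m_G(x)-\nabla F(x)\|\le2\kappa^{3/2}\varphi(x)_+/\|u\| .
\end{equation}
At $x=u$ this follows from $m_G(u)=0$, $\|\nabla F(u)\|\le L\|u\|$ and $\varphi(u)=F(u)\ge\mu\|u\|^2/2$. Now let $x\ne u$, $p:=m_G(x)$ and $y:=\nabla F^*(p)$, so that $p=\nabla F(y)$. Since $x\in\partial G^*(p)$, we have $x=(1-\lambda)y+\lambda u$ for some $\lambda\in[0,1)$. If $\lambda=0$, then $p=\nabla F(x)$ and we are done. If $\lambda>0$, both terms of the maximum are active at $p$, so $\varphi(y)=0$. Write $x=u+r_x\omega$ and $y=u+r_y\omega$, with $\|\omega\|=1$ and $0<r_x<r_y$. Along this ray,
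\[
\frac{d}{dr}\varphi(u+r\omega)=-r\,\omega^\top\nabla^2F(u+r\omega)\,\omega\le-\mu r,
\]
so $\varphi(x)\ge\mu(r_y^2-r_x^2)/2\ge\mu r_y\|x-y\|/2$. Smoothness gives $\mu\|u\|^2/2\le F(u)\le\varphi(y)+Lr_y^2/2$, that is, $r_y\ge\|u\|/\sqrt\kappa$. Since $\|p-\nabla F(x)\|\le L\|x-y\|$, \eqref{eq:gap} follows.

It remains to bound $\varphi$. Strong convexity gives $F(x)-\ip{\nabla F(x)}x\le-\mu\|x\|^2/2$. We also have $\|\nabla F(x)-Hx\|\le K\|x\|^2$ for all $x$, and $K\|u\|\le\mu/4$. Hence, by \eqref{eq:depth},
\[
\varphi(x)\le\ip x{Hu}-\frac\mu4\|x\|^2=\frac\mu4\big(2\ip xz-\|x\|^2\big)\le\frac{\mu\rho}2\delta_z(x)\le\kappa\mu\|u\|\,\delta_z(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(i) Take $\tau:=\sigma/(\mu\sqrt t)$. Since $\Ical_t(\rho)\le t\rho^2$, the hypothesis gives $\tau\le\rho$. For every $z$ we have $\sum_{s\le t}(\delta_z(x_{s-1})-\tau)_+^2\ge I_t(z)/2-\sigma^2/\mu^2$. For every $u$ we have $\Lambda^\circ\le3(\log(1/\alpha)+d\log(At))$. If $C_1\ge6C_0+2$, Lemma~\ref{lem:exclusion} therefore excludes all $u$ with $\|u-\xs\|\ge6\kappa\rho$.

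(ii) Take $G$ and $u$ from Lemma~\ref{lem:hull}, and let $E_t:=\{\|\hat x_t-u\|^2>R'_t\}$. By Lemma~\ref{lem:closure}, $\bigcup_tE_t$ has probability at most $\alpha$ under the mean field $m_G$. The stated bound on $I_t(z)$ implies
\[
J_t:=\sigma^{-2}\sum_{s\le t}\|m_G(x_{s-1})-\nabla F(x_{s-1})\|^2\le\tfrac12\log(1/\alpha).
\]
By Lemma~\ref{lem:change}, the probability under $F$ that this inequality and $E_t$ both hold for some $t$ is at most $\alpha^{1/4}$. A ball of radius less than $\rho/(4\kappa)$ misses $u$ or $\xs$. The probability that $\xs$ is ever missed is at most $\alpha$, and $\alpha+\alpha^{1/4}\le2\alpha^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Put $\tau:=\sigma/(\mu\sqrt T)\le\rho_0/4$ and
\[
y:=\frac{\sigma^2}{8\kappa^5\mu^2}\log\frac1{\alpha'}=\frac{C_2\sigma^2}{8\mu^2}\Big(\log\frac1\alpha+d\log(AT)\Big),\qquad C_2:=32\max\{C_1,16\}.
\]
Let $\mathcal N\subseteq B(\xs,\rho_0)$ be a $\tau$-net of this ball with $|\mathcal N|\le(1+2\rho_0/\tau)^d\le(AT)^d$. Apply Theorem~\ref{thm:char}(ii) to each $z\in\mathcal N\setminus\{\xs\}$. Outside an event of probability $\alpha'+2(AT)^d\alpha'^{1/4}\le\alpha$, for all $t$ we have $\|\hat x_t-\xs\|^2\le R'_t$ and
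\[
I_t(z)>y\quad\text{for all $z\in\mathcal N$ with }\|z-\xs\|>4\kappa\sqrt{R'_t}.
\]
Work on this event and on $\Omega_\alpha$. Let $t\le T$ satisfy $\sqrt{R'_t}\le\rho_0/(8\kappa)$, and put $\rho:=4\kappa\sqrt{R'_t}+2\tau\le\rho_0$. Each $z'$ with $\|z'-\xs\|=\rho$ is within $\tau$ of a net point $z$ as in the last display. Since $\delta_z$ is $2$-Lipschitz in $z$,
\[
\sqrt{I_t(z')}\ge\sqrt y-2\tau\sqrt t\ge\sqrt y/2 .
\]
Thus $\Ical_t(\rho)\ge y/4$, and Theorem~\ref{thm:char}(i) gives $\Ccal_t\subseteq B(\xs,6\kappa\rho)$. Furthermore $T\rho^2\ge\Ical_t(\rho)\ge16\sigma^2/\mu^2$, so $\rho\ge4\tau$ and hence $\rho\le8\kappa\sqrt{R'_t}$. We conclude that $\sqrt{R_t}\le\sqrt{R'_t}+6\kappa\rho\le49\kappa^2\sqrt{R'_t}$.
\end{proof}

\section{Proofs of results in \S\ref{se:sgd} and \S\ref{se:appl}}\label{app:sgd}
Write $\Gamma(n,t):=\sum_{n<s\le t}\eta_s$. Condition \eqref{eq:steps} gives $\eta_t=o(t^{-1/2})$ and $\eta_n/\eta_t\le t/n$ for $n\le t$. In particular, $\eta_{t-1}/\eta_t=1+o(\eta_t)$. We use the following standard fact about nonnegative sequences:
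\begin{equation}\label{eq:chung}
v_t\le(1-c\eta_t)v_{t-1}+\eta_tf_t\text{ eventually},\quad0<f_{t-1}\le(1+o(\eta_t))f_t\quad\Longrightarrow\quad v_t=O(f_t).
\end{equation}
Indeed, for large $t$ and any $M\ge2/c$, the bound $v_{t-1}\le Mf_{t-1}$ implies $v_t\le Mf_t$.

\subsection{Upper bounds}
We work under the conditions of Theorem~\ref{thm:general}. They hold in the setting of \S\ref{se:sgd}, where convergence follows from \citet{RS}. Choose $\lambda>0$ and a large $n_0$ such that, for $t\ge n_0$, we have $\eta_t\le1$ and all singular values of $I-\eta_tH$ lie in $[e^{-2L\eta_t},1-\lambda\eta_t]$. Define the linear chain
\[
y_{n_0}:=0,\qquad y_t:=(I-\eta_tH)y_{t-1}-\eta_t\xi_t .
\]
For $s\ge n\ge n_0$, write $y_s=P_{n,s}y_n+M_{n,s}$, where $P_{n,s}:=\prod_{n<k\le s}(I-\eta_kH)$ and $M_{n,s}:=-\sum_{n<k\le s}\eta_kP_{k,s}\xi_k$. If $n_0$ is large enough, then given $\Fcal_n$:
\begin{itemize}
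\item[(a)] $M_{n,s}$ is centered and sub-Gaussian with variance proxy $C\eta_s$, by the induction behind \eqref{eq:chung};
\item[(b)] if $\Gamma(n,s)\ge1$, its covariance is at least $\sigma_0^2\sum_{n<k\le s}\eta_k^2e^{-4L\Gamma(k,s)}I\succeq c\eta_sI$;
\item[(c)] with $Y_s:=y_s/\sqrt{\eta_s}$, we have $\|P_{n,s}y_n\|/\sqrt{\eta_s}\le e^{-\lambda\Gamma(n,s)/2}\|Y_n\|$.
\end{itemize}

\begin{lem}[Linearization]\label{lem:linear}
Almost surely, $\|x_t-\xs-y_t\|=O(\eta_t\log t)$.
\end{lem}
\begin{proof}
By (a) and the Borel--Cantelli lemma, $\|y_t\|^2=O(\eta_t\log t)$. Hence $\Delta_t:=x_t-\xs-y_t\to0$. The projection is eventually inactive, since $x_t$ is eventually interior. From then on,
\[
\|\Delta_t\|\le(1-\lambda\eta_t)\|\Delta_{t-1}\|+2K\eta_t\big(\|y_{t-1}\|^2+\|\Delta_{t-1}\|^2\big)\le(1-\lambda\eta_t/2)\|\Delta_{t-1}\|+C\eta_t^2\log t
\]
for large $t$, and \eqref{eq:chung} applies.
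\end{proof}

\begin{lem}[Occupation]\label{lem:occupation}
There are constants $c_0\in(0,1]$, $A_1\ge3$ and $c,C>0$ with the following property. Put $\mathcal T(a,b):=\{y:\ip ay\ge b,\ \|y\|\le A_1b\}$. Let $\varepsilon=1$, or let $\varepsilon\in(0,1]$ if the noise is Gaussian. For all unit vectors $a$ and all $t>n\ge n_0$,
\[
\IP\Big(\sum_{n<s\le t}\eta_s\ind{Y_s\in\mathcal T(a,c_0\varepsilon)}<c\,\varepsilon^d\,\Gamma(n,t)\Big)\le C\exp\big(-c\,\varepsilon^d\,\Gamma(n,t)\big).
\]
\end{lem}
\begin{proof}
We first treat a single time $s$ with $\Gamma(n,s)\ge1$, conditionally on $\Fcal_n$. By (a) and (b), $X:=\ip a{M_{n,s}}/\sqrt{\eta_s}$ is centered, with variance at least $c$ and fourth moment at most $C$. H\"older's inequality gives $\IE_nX_+=\IE_n|X|/2\ge c$. The Paley--Zygmund inequality then gives $\IP_n(X\ge2c_0)\ge2p$ for some $c_0\in(0,1]$ and $p>0$. Choose $A_1\ge3$ with $\IP_n(\|M_{n,s}\|>(A_1-1)c_0\sqrt{\eta_s})\le p$. For $\varepsilon=1$ we obtain
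\begin{equation}\label{eq:hit}
\IP_n\big(Y_s\in\mathcal T(a,c_0\varepsilon)\big)\ge c\,\varepsilon^d\qquad\text{whenever }\|P_{n,s}y_n\|\le c_0\sqrt{\eta_s}.
\end{equation}
For Gaussian noise, \eqref{eq:hit} holds for all $\varepsilon\le1$. Indeed, $Y_s$ is then conditionally Gaussian, with bounded mean and covariance between $cI$ and $CI$, and $\mathcal T(a,c_0\varepsilon)\subseteq B(0,A_1)$ has volume $c\varepsilon^d$.

Next we cut time into blocks. By (a), there is $C_3\ge1$ with $\IE_n\exp(\|M_{n,s}\|/\sqrt{\eta_s})\le C_3$ for all $s\ge n\ge n_0$. Put $A_0:=4(1+\log C_3)$, and fix $\Gamma_0\ge2$ with $A_0e^{-\lambda(\Gamma_0-1)/2}\le c_0$. We may assume that $\Gamma(n,t)\ge2(\Gamma_0+1)$, since otherwise the claim holds by enlarging $C$. Choose $n=s_0<\dots<s_N\le t$ with $\Gamma(s_k,s_{k+1})\in[\Gamma_0,\Gamma_0+1]$ and $N\ge c\,\Gamma(n,t)$. By (c),
\[
\IE_{s_k}e^{\|Y_{s_{k+1}}\|}\le C_3e^{\|Y_{s_k}\|/2},\qquad\text{and also}\quad\IE e^{\|Y_n\|}\le C_3 .
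\]
Conditioning backwards in $k$ gives $\IE\exp(\frac12\sum_{k<N}\|Y_{s_k}\|)\le C_3^N$. Call the block $(s_k,s_{k+1}]$ good if $\|Y_{s_k}\|\le A_0$. By Markov's inequality, at least $N/2$ blocks are good, except with probability $C_3^Ne^{-A_0N/4}=e^{-N}$.

Let $O_k\in[0,1]$ be the contribution of block $k$ to the sum in the lemma, divided by $\Gamma_0+1$. The times $s$ in this block with $\Gamma(s_k,s)\ge\Gamma_0-1$ have total step size at least one. If the block is good, then by (c), \eqref{eq:hit} applies to each of them with $s_k$ in place of $n$. So $\IE_{s_k}O_k\ge\pi:=c\varepsilon^d$ for a good block. Since $e^{-o}\le1-o/2$ on $[0,1]$, it follows that $\IE\exp(-\sum_kO_k+\frac\pi2\#\{\text{good blocks}\})\le1$. Hence $\IP(\sum_kO_k\le\pi N/8)\le e^{-N}+e^{-\pi N/8}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sgd}(i) and~\ref{thm:general}]
\emph{Step 1: a window for each scale.} Given $t$ and $\rho$, let $n'$ be the smaller of $t$ and the first $s$ with $\eta_s\le\rho^2$. Put $n:=\lfloor n'/2\rfloor$ and $\varepsilon:=\min\{1,\rho/\sqrt{\eta_t}\}$. Then
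\begin{equation}\label{eq:window}
\varepsilon^2\eta_s\le2\rho^2\ \text{ for }s>n,\qquad\varepsilon^{d+2}\,\Gamma(n,t)\ge\Phi_t(\rho)/3 .
\end{equation}
The first claim follows from $\eta_s\le2\eta_{n'}$. For the second, note that $\Gamma(n,t)\ge\gamma_{n'}/2$. If $\varepsilon<1$, then $n'=t$ and $\Phi_t(\rho)\le\varepsilon^{d+2}\gamma_t$. If $\varepsilon=1$, we use that each term of $\Phi_t(\rho)$ is at most $\rho^2$, which gives $\Phi_t(\rho)\le(n'-1)\rho^2+\Gamma(n,t)\le\gamma_{n'}+\Gamma(n,t)$.

\emph{Step 2: the event.} Let $t$ be a large power of two, and put $\bar\rho_t^2:=\eta_{\lfloor\sqrt t\rfloor}$. Then
\begin{equation}\label{eq:top}
\bar\rho_t\to0,\qquad\Phi_t(\bar\rho_t)/\log t\ge\gamma_{\lfloor\sqrt t\rfloor}/3\to\infty .
\end{equation}
Call $\rho=2^{-i}\bar\rho_t$, $i\ge0$, admissible if $\Phi_t(\rho)\ge C_4\ell_t$, where $C_4\ge1$ is a large constant. For non-Gaussian noise, require also that $\rho\ge\sqrt{\eta_t}$, so that $\varepsilon=1$. Since $\Phi_t(\rho)\le t\rho^2$, there are $O(\log t)$ admissible scales. Uniformly over them, $n\to\infty$. If $\varepsilon<1$, then $\varepsilon^{d+2}\gamma_t\ge1$, so $\varepsilon\ge t^{-1/6}$.

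Fix a $(4A_1)^{-1}$-net of the unit sphere. By \eqref{eq:window} and Lemma~\ref{lem:occupation}, if $C_4$ is large, each pair of an admissible scale and a net point has failure probability $O((\log t)^{-3})$. The total is summable over powers of two. So almost surely, for all large $t$, all admissible $\rho$ and all net points $a'$,
\begin{equation}\label{eq:visits}
\sum_{n<s\le t}b_s^2\,\ind{y_s\in\mathcal T(a',b_s)}\ge c\,\varepsilon^{d+2}\,\Gamma(n,t),\qquad b_s:=c_0\varepsilon\sqrt{\eta_s}.
\end{equation}
By Lemma~\ref{lem:linear} we may also assume that $\|x_s-\xs-y_s\|\le b_s/4$ for $n<s\le t$. Here we use $\sqrt{\eta_s}\log s=o(s^{-1/6})$, and that $n=t/2$ when $\varepsilon<1$. None of these events involves $\alpha$.

\emph{Step 3: exclusion.} Let $\rho$ be admissible and put $\rho':=12A_1^2\rho$, which is at most $\rho_0$ for large $t$. Let $z=\xs+\rho'a$ with $\|a\|=1$, and let $a'$ be the net point nearest to $a$. If $y_s\in\mathcal T(a',b_s)$, then $\ip a{x_s-\xs}\ge b_s/2$ and $\|x_s-\xs\|\le2A_1b_s$. Since $b_s\le\sqrt2\rho$, \eqref{eq:depth} gives $\delta_z(x_s)\ge b_s/4$. With $\tau:=b_t/8$, \eqref{eq:visits} therefore yields
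\begin{equation}\label{eq:evidence}
\sum_{s\le t+1}(\delta_z(x_{s-1})-\tau)_+^2\ge c\,\varepsilon^{d+2}\,\Gamma(n,t)\ge c\,\Phi_t(\rho).
\end{equation}
Let $\alpha\ge1/(2t)$. We apply Lemma~\ref{lem:exclusion} at time $t+1$, with radius $\rho'$.

For $\rho=\bar\rho_t$ we have $\Lambda^\circ\le C\log t$ for every $u$. By \eqref{eq:top}, all $u$ with $\|u-\xs\|\ge6\kappa\rho'$ are excluded.

For a smaller $\rho$, consider the shell $6\kappa\rho'\le\|u-\xs\|\le12\kappa\rho'$. There $D\le C\rho$, so
\[
\Lambda^\circ\le\log(1/\alpha)+C\ell_t+d\log\big(\rho/(\varepsilon\sqrt{\eta_t})\big).
\]
The last term vanishes if $\varepsilon<1$. If $\varepsilon=1$, then $\rho^2\le\eta_n$, and the term is at most $\frac d2\log(t/n)\le d\,\Gamma(n,t)/\gamma_n=o(\Gamma(n,t))$. By \eqref{eq:evidence}, the shell is excluded if $C_4$ is large and $\Phi_t(\rho)\ge C_4(\log(1/\alpha)+\ell_t)$.

The shells of consecutive scales are adjacent, and $\Phi_t$ is nondecreasing. Hence $\Ccal_{t+1}$ lies within $C\,r_t(C_4[\log(1/\alpha)+\ell_t])$ of $\xs$. In the non-Gaussian case the radius is the larger of this and $C\sqrt{\eta_t}$. The sets $\Ccal_t$ decrease, and $\Phi_{2t}\le2^{1+d/2}\Phi_t$, so the bound extends to all times in $(t,2t]$. The last claim of Theorem~\ref{thm:general} follows from the estimate of $r_t$ in the next proof.
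\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(i)]
It suffices to show that $r_t(C\ell_t)^2=O(\varrho_t)$ for each fixed $C$. Note that
\begin{equation}\label{eq:varrho}
\varrho_t^{(d+2)/2}=\eta_t^{d/2}\ell_t/t .
\end{equation}
Let $M$ be a large constant. If $M\varrho_t\le\eta_t$, the terms with $s>t/2$ give $\Phi_t(\sqrt{M\varrho_t})\ge(M/2)^{(d+2)/2}\ell_t\ge C\ell_t$. If $M\varrho_t>\eta_t$, then $\eta_s\le M^2\varrho_t$ for $s\ge t/M$. In this case, for large $t$, $\Phi_t(M\sqrt{\varrho_t})\ge\sum_{t/M\le s\le t}\gamma_s/s\ge c\,\ell_t\log M\ge C\ell_t$.
\end{proof}

\subsection{Lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:sgd}(ii)]
Let $\rho:=r_t(c\log(1/\alpha))$. By \eqref{eq:top}, which holds for all large $t$, we have $\rho\le\bar\rho_t\to0$. By continuity, $\Phi_t(\rho)=c\log(1/\alpha)$. Fix $z$ with $\|z-\xs\|=\rho$. For large $t$, \eqref{eq:depth} gives $\delta_z(x_0)=0$. We have
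\[
\IE\|x_s-\xs\|^2\le(1-2\mu\eta_s+L^2\eta_s^2)\,\IE\|x_{s-1}-\xs\|^2+d\sigma^2\eta_s^2,
\]
so $\IE\|x_s-\xs\|^2\le C\eta_s$ by \eqref{eq:chung}. Lemma~\ref{lem:density} gives $\IP(\|x_s-\xs\|\le2\rho)\le C\rho^d\eta_s^{-d/2}$. By \eqref{eq:depth}, these two bounds yield $\IE I_t(z)\le C\Phi_t(\rho)$. If $c$ is small, Markov's inequality shows that $I_t(z)$ exceeds the threshold in Theorem~\ref{thm:char}(ii) with probability at most $1/4$. That theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(ii)]
We adapt the argument by disjoint events of \citet{Farrell64}. Fix a smooth $\psi$ supported in $B(0,1)$, with $\|\nabla^2\psi\|\le\mu/2$ and $\nabla\psi(0)\ne0$. The function $F_\rho(x):=F(x)+\rho^2\psi((x-\xs)/\rho)$ belongs to $\Scal$, and its Hessian lies between $\frac\mu2I$ and $2LI$. Since $\|\nabla F_\rho(\xs)\|=\rho\|\nabla\psi(0)\|$, its minimizer is at distance at least $c\rho$ from $\xs$. The two gradients differ by at most $C\rho$, and only on $B(\xs,\rho)$. By the chain rule and Lemma~\ref{lem:density} for $F_\rho$, the laws of the first $t$ observations satisfy
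\begin{equation}\label{eq:KL}
\mathrm{KL}\big(\IP^{t}_{F_\rho}\,\|\,\IP^{t}_F\big)\le C\rho^2\big(1+\rho^d\,t\,\eta_t^{-d/2}\big).
\end{equation}

Suppose the claim fails. Then for some $\epsilon>0$, with $\IP_F$-probability at least $\alpha+4\epsilon$, we have $R'_t/\varrho_t\to0$ and $\xs$ is always covered. Let $t_k:=k!$ and $\rho_k:=\vartheta\sqrt{\varrho_{t_k}}$, where $\vartheta>0$. Write $\IP_k$ for the law under $F_{\rho_k}$, and $u_k$ for its minimizer. For large $k$ we have $\ell_{t_k}\le2\log k$. By \eqref{eq:varrho} and \eqref{eq:KL}, we can fix $\vartheta$ so small that
\[
\mathrm{KL}(\IP_k^{t_k}\|\IP_F^{t_k})\le\epsilon\log k\ \text{ for large }k,\qquad\mathrm{KL}(\IP_k^{t_{k-1}}\|\IP_F^{t_{k-1}})\le C\rho_k^2+\frac{C\log k}k\to0 .
\]
Let $E_k:=\{\|\hat x_{t_k}-u_k\|^2\le R'_{t_k}\}$, so that $\IP_k(E_k)\ge1-\alpha$. On the event described above, only finitely many $E_k$ occur. So there is $k_0$ such that the events $N_k:=\bigcap_{k_0\le i<k}E_i^c$ satisfy $\IP_F(N_k)\ge\alpha+3\epsilon$ for all $k>k_0$. Since $N_k$ is determined at time $t_{k-1}$, Pinsker's inequality gives $\IP_k(N_k\cap E_k)\ge2\epsilon$ for large $k$. The inequality $\mathrm{KL}(P'\|P)\ge P'(E)\log(1/P(E))-\log2$ then gives $\IP_F(N_k\cap E_k)\ge2^{-1/(2\epsilon)}k^{-1/2}$. The events $N_k\cap E_k$ are disjoint, which is a contradiction.
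\end{proof}

\subsection{Proof of Theorem~\ref{thm:efficient}}\label{app:efficient}
Let $E:=\{\inf_tR'_t=0\}$, and write $P_\theta$ for the law of the data under $F_\theta$. For $\rho\in(0,1]$, put $\mathcal J:=[\theta-\rho,\theta+\rho]$. Let $P_{\theta,\rho}$ be the law under the convex function $\operatorname{dist}(x,\mathcal J)^2/2$, whose derivative is $x-\Pi_{\mathcal J}x$. By Lemma~\ref{lem:closure}, each $u\in\mathcal J$ is covered at all times with $P_{\theta,\rho}$-probability at least $1-\alpha$. On $E$, at most one point is covered at all times. Averaging over $u\in\mathcal J$ gives
\begin{equation}\label{eq:flat}
P_{\theta,\rho}(E)\le\alpha .
\end{equation}
The rest of the proof justifies letting $\rho\to0$, after averaging over $\theta$.

\emph{Step 1: the run is trapped in $\mathcal J$.} We show that for each $\epsilon>0$ there is $K_\epsilon$ such that, for every $\rho\le1$, some integer $N\in[\rho^{-2},K_\epsilon\rho^{-2}]$ satisfies
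\begin{equation}\label{eq:trap}
P_{\theta,\rho}(x_t\in\mathcal J\text{ for all }t\ge N)\ge1-\epsilon\qquad\text{for all }\theta.
\end{equation}
Let $e_t:=\operatorname{dist}(x_t,\mathcal J)$. Then $\IE e_t^2\le(1-1/t)^2\IE e_{t-1}^2+t^{-2}$, so $\IE e_t^2\le1/t$. Fix $M\ge1$ and consider the times $n_i:=2^i\lceil4M^2/\rho^2\rceil$, $0\le i\le k$. Call such a time $n$ \emph{near} if $e_n\le M/\sqrt n$, and \emph{safe} if $B(x_n,M/\sqrt n)\subseteq\mathcal J$.

If $n$ is near, there is a point $v$ with $B(v,2M/\sqrt n)\subseteq\mathcal J$ and $|v-x_n|\le3M/\sqrt n$. Suppose that the drift is switched off after time $n$. Then $x_t-x_n$ is a sampled Brownian motion, with variance in $[1/(4n),1/n]$ at time $2n$. With probability at least some $p_0(M)>0$, the path stays within $4M/\sqrt n$ of $x_n$ until time $2n$ and ends within $M/\sqrt n$ of $v$. On this event $2n$ is safe, and $\sum_{n\le t<2n}e_t^2\le25M^2$. By Lemma~\ref{lem:change}, under the true drift $2n$ is safe with conditional probability at least $p:=p_0(M)^2e^{-25M^2}$.

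By Markov's inequality, at least half of $n_0,\dots,n_{k-1}$ are near, except with probability $2/M^2$. The probability that this happens and no time is safe is at most $(1-p)^{k/2}$. The drift vanishes on $\mathcal J$. So by Kolmogorov's inequality, the run leaves $\mathcal J$ after the first safe time with probability at most $1/M^2$. Choosing $M$ and then $k$ large proves \eqref{eq:trap}, with $N=n_k$.

\emph{Step 2: the averaged law is close to pure noise.} Fix a probability density $\pi$, and put $Q:=\int P_\theta\,\pi(\theta)d\theta$ and $Q_\rho:=\int P_{\theta,\rho}\,\pi(\theta)d\theta$. Let $P^0$ be the law under which the $g_t$ are independent $N(0,1)$. Under $P_\theta$ we have $g_1=\xi_1-\theta$, while $g_t=\xi_t-\bar\xi_{t-1}$, $t\ge2$, are independent $N(0,t/(t-1))$. By Kakutani's theorem, the law of $(g_t)_{t\ge2}$ is equivalent to the standard Gaussian product measure. Under $Q$, the variable $g_1$ has a density given all the $\xi_t$. Hence $Q\ll P^0$.

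Let a superscript $N$ indicate that the drift is switched off after time $N$. The density of $Q^N$ with respect to $P^0$ is the conditional expectation of $dQ/dP^0$ given the data up to time $N$. By martingale convergence, $Q^N\to Q$ in total variation.

\emph{Step 3: the limit.} By \eqref{eq:trap}, $P_{\theta,\rho}$ and $P^N_{\theta,\rho}$ are within $\epsilon$ in total variation. The drifts of $P^N_{\theta,\rho}$ and $P^N_\theta$ differ by at most $\rho$, and only during the first $N$ steps. Lemma~\ref{lem:change}, Jensen's inequality and Step 2 therefore give, for every event $E'$,
\begin{equation}\label{eq:contig}
\limsup_{\rho\to0}Q_\rho(E')\le\epsilon+\big(e^{K_\epsilon}Q(E')\big)^{1/2}.
\end{equation}
Choose events $E_n$, determined at time $n$, with $Q(E\triangle E_n)\to0$. For fixed $n$, $Q_\rho(E_n)\to Q(E_n)$ as $\rho\to0$. By \eqref{eq:flat} and \eqref{eq:contig},
\[
Q(E_n)\le\alpha+\epsilon+\big(e^{K_\epsilon}Q(E\triangle E_n)\big)^{1/2}.
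\]
Letting $n\to\infty$ and then $\epsilon\to0$ gives $\int P_\theta(E)\pi(\theta)d\theta\le\alpha$. Since $\pi$ is arbitrary, the theorem follows.\qed

\section{Helper results and proofs}\label{app:helper}
\begin{lem}[Change of measure]\label{lem:change}
Let $P$ and $P'$ be laws of the data under which $g_s$ is conditionally $N(m_s,\sigma^2I)$ and $N(m'_s,\sigma^2I)$, where $m_s,m'_s$ are predictable functions of the data. Put $J_t:=\sigma^{-2}\sum_{s\le t}\|m_s-m'_s\|^2$. For events $E_t$ determined at time $t$, and for $y\ge0$,
\[
P\Big(\bigcup_t\big(E_t\cap\{J_t\le y\}\big)\Big)\le\Big(e^y\,P'\Big(\bigcup_tE_t\Big)\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
Let $\tilde P$ use the mean $m_s$ while $J_s\le y$, and $m'_s$ afterwards. This rule is predictable. The laws $P$ and $\tilde P$ give the same probability to $\bigcup_{t\le T}(E_t\cap\{J_t\le y\})$. On the first $T$ observations, $d\tilde P/dP'$ is a Gaussian likelihood ratio whose second moment under $P'$ is at most $e^y$. Apply the Cauchy--Schwarz inequality and let $T\to\infty$.
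\end{proof}

\begin{lem}[Closure]\label{lem:closure}
Let $G:\R^d\to\R$ be convex with a minimizer $u$, and let $m_G$ be its subgradient of least norm. Under the mean field $m_G$ and Gaussian noise, an honest envelope of level $\alpha$ satisfies $\|\hat x_t-u\|^2\le R'_t$ for all $t$ with probability at least $1-\alpha$.
\end{lem}
\begin{proof}
The Moreau regularization of $G$ with parameter $\epsilon$ is convex. Its gradient is $\epsilon^{-1}$-Lipschitz, vanishes at $u$, and tends pointwise to $m_G$ as $\epsilon\to0$. Convolve it with a smooth probability density supported in $B(0,\epsilon^2)$. This changes the gradient by at most $\epsilon$ and makes the Hessian Lipschitz. Then add $\epsilon\|x-u\|^2$, and a linear function of slope at most $\epsilon$ that restores a zero gradient at $u$. We obtain $F_\epsilon\in\Scal$ with minimizer $u$, such that $\nabla F_\epsilon\to m_G$ pointwise. Given the seed, the densities of $(g_1,\dots,g_T)$ converge pointwise, and hence in $L^1$ by Scheff\'e's lemma. So coverage up to time $T$ passes to the limit. Let $T\to\infty$.
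\end{proof}

\begin{lem}[Density bound]\label{lem:density}
Run SGD in the Gaussian model, with steps satisfying \eqref{eq:steps}, on $F'\in\Scal$ with $\|\nabla^2F'\|\le2L$. For $t\ge1$, the density of $x_t$ is at most $C\eta_t^{-d/2}$, where $C$ depends only on $d$, $L$, $\sigma$ and the steps.
\end{lem}
\begin{proof}
We use a discrete form of the integration by parts in \citet{Wang}. The density $p$ of $x_t$ is a convolution with $N(0,\sigma^2\eta_t^2I)$. It is therefore smooth, positive and at most $C\eta_t^{-d}$, and we may assume that $t$ is large. Choose $n$ with $\Gamma:=\Gamma(n,t)\in[1,2]$, so that $t-n\le2/\eta_t$. For a unit vector $v$ and $n<s\le t$, put
\[
a_s:=\Gamma(n,s)/\Gamma,\qquad h_s:=-v/\Gamma-a_{s-1}\nabla^2F'(x_{s-1})v,\qquad a_n:=0 .
\]
The derivative $D_s$ of $x_s$ with respect to $(\xi_{n+1},\dots,\xi_t)$, in the direction $(h_{n+1},\dots,h_t)$, solves $D_s=(I-\eta_s\nabla^2F'(x_{s-1}))D_{s-1}-\eta_sh_s$ with $D_n=0$. Hence $D_s=a_sv$, and $D_t=v$. Since $h_s$ does not depend on $\xi_s$, Gaussian integration by parts gives, for smooth compactly supported $\phi$,
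\[
\IE\,\partial_v\phi(x_t)=\IE[\phi(x_t)W],\qquad W:=\sigma^{-2}\sum_{n<s\le t}\ip{h_s}{\xi_s}.
\]
Thus $\partial_v\log p(x_t)=-\IE[W\mid x_t]$. The $h_s$ are predictable with norm at most $1+2L$, so $W$ is sub-Gaussian with variance proxy $C/\eta_t$. It follows that $\IE\|\nabla\log p(x_t)\|^{2d}\le C\eta_t^{-d}$. The function $f(y):=(\eta_t^{d/2}p(\sqrt{\eta_t}\,y))^{1/(2d)}$ therefore has $\|f\|_{L^{2d}}=1$ and $\|\nabla f\|_{L^{2d}}\le C$. Since $2d>d$, Morrey's inequality gives $\sup f\le C$, which is the claim.
\end{proof}

\end{document}
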